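# Why Does Realizability Suffice on Bellman-Incomplete MDPs? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference methods are usually analyzed with a function class that is closed under the Bellman operator. Zanette (2023) showed that the minimax estimator needs less: under realizability, a violation of closedness of relative size $\beta<1$ multiplies its error bound by only $1/(1-\beta)$.

We give a short proof of this theorem in which $\beta$ plays no role in the probabilistic argument. One application of Bernstein's inequality shows that the Bellman error of the estimator exceeds the distance from its own backup to the class by at most a statistical term. That distance is at most $\beta$ times the Bellman error, and the theorem follows by rearranging. We also prove the companion theorem for infinite classes without invoking Talagrand's concentration inequality.

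## 1 Introduction

Off-policy evaluation asks for the value of a policy given transitions collected by other means. Two standard approaches are fitted Q iteration (Ernst et al., 2005) and the related minimax estimator (Antos et al., 2008). Their classical guarantees contain an additive term, the inherent Bellman error, which does not shrink as data accumulate (Munos & Szepesvári, 2008; Chen & Jiang, 2019).

**Bellman completeness as a matter of degree.** The additive term vanishes when the class contains the backups of all its members, a condition known as Bellman completeness. Realizability and coverage alone cannot replace it (Foster et al., 2021). Zanette (2023) identified an intermediate regime. Suppose that the distance from each backup to the class is at most a fraction $\beta<1$ of the corresponding Bellman error. Then the minimax estimator converges at the usual rate, with no error floor.

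**Contribution.** We give a simpler proof of that result, under the same assumptions and with the same dependence on every parameter. The original proof first establishes a $\beta$-dependent fast rate for the population minimax loss. We bypass that loss and show that

$$
\text{Bellman error of }\hat f\;\le\;\text{distance from the backup of }\hat f\text{ to the class}\;+\;\text{statistical error}.
$$

This inequality holds however badly completeness is violated. It comes from completing the squares in a single Bernstein bound. Since the distance has coefficient exactly one, it can be absorbed into the left side for every $\beta<1$.

The complete proof is in Appendix A. Earlier work is discussed in Sections 4.2 and 4.3.

## 2 Preliminaries

### 2.1 Notation and Set-up

We adopt the setting of Zanette (2023). The Markov decision process (MDP) has discount factor $\gamma\in[0,1)$, rewards in $[0,1]$ and initial state $s_0$. For a target policy $\pi$, write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot\mid s)}f(s,a)$. The sampled and expected backups of $f$ are

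$$
y_f=r+\gamma f(s^+,\pi),\qquad (\mathcal Tf)(s,a)=\mathbb E[y_f\mid s,a].
$$

The action value function $f^\star$ of $\pi$ satisfies $\mathcal Tf^\star=f^\star$. The prediction error is $\mathcal E(f)=(f^\star-f)(s_0,\pi)$.

**Assumption 1 (Bounded realizable class).** The class $\mathcal F$ contains $f^\star$, and $\|f\|_\infty\le1$ for all $f\in\mathcal F$.

**Learning from a dataset.** The data are $n$ i.i.d. tuples $Z_i=(s_i,a_i,r_i,s_i^+)$, with $(s_i,a_i)\sim\mu$ and $(r_i,s_i^+)$ generated by the MDP. Expectation over a tuple is denoted by $P$, and the sample average by $P_n$. We write $\|\cdot\|_\mu$ and $\|\cdot\|_\pi$ for the $L^2$ norms under $\mu$ and under the discounted occupancy measure $d^\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathrm{Law}_\pi(S_j,A_j\mid S_0=s_0)$. Throughout, $\delta\in(0,1)$.

### 2.2 Minimax Formulation

With the cost $\ell(g,f)=(g(s,a)-y_f)^2$, the minimax estimator is any

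$$
\hat f\in\arg\min_{f\in\mathcal F}\widehat{\mathcal M}(f),\qquad 
\widehat{\mathcal M}(f)=\sup_{g\in\mathcal F}P_n\big[\ell(f,f)-\ell(g,f)\big].
$$

This loss is nonnegative and vanishes at every fixed point of fitted Q. Hence the bounds below also cover those fixed points (Chen & Jiang, 2019).

## 3 The Inherent Bellman Error at the Estimator

The following coefficient is due to Zanette (2023).

**Definition 1 ($\beta$-incompleteness).** The incompleteness factor $\beta\in[0,1]$ is the smallest number such that

$$
\inf_{g\in\mathcal F}\|g-\mathcal Tf\|_\mu\le\beta\,\|f-\mathcal Tf\|_\mu\qquad\text{for all }f\in\mathcal F. \tag{1}
$$

Classical analyses replace the left side of (1) by its supremum over $f$, the inherent Bellman error $\mathcal I_{\mathcal F}$. We keep it evaluated at the random function $\hat f$.

**Proposition 1 (Self-bounding inequality).** Let $\mathcal F$ be finite and set $\varepsilon=8\sqrt{\ln(|\mathcal F|/\delta)/n}$. With probability at least $1-\delta$, every minimizer $\hat f$ satisfies

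$$
\|\hat f-\mathcal T\hat f\|_\mu\;\le\;\min_{g\in\mathcal F}\|g-\mathcal T\hat f\|_\mu+3\varepsilon. \tag{2}
$$

The proof is in Appendix A.1. The proposition says that $\hat f$ is nearly a closest point of $\mathcal F$ to its own backup. By (1), this is possible only for functions with small Bellman error.

## 4 Error Bounds on Bellman-Incomplete MDPs

**Concentrability.** Let $C$ be the smallest number such that $\|f-\mathcal Tf\|_\pi^2\le C\|f-\mathcal Tf\|_\mu^2$ for all $f\in\mathcal F$. We take $C<\infty$ and $\beta<1$, since otherwise the bounds are vacuous.

### 4.1 Error bounds with finite classes

**Theorem 1 (Finite classes; Zanette, 2023).** Let $\mathcal F$ be finite and satisfy Assumption 1. With probability at least $1-\delta$,

$$
|\mathcal E(\hat f)|\le\frac{24}{(1-\gamma)(1-\beta)}\sqrt{\frac{C\ln(|\mathcal F|/\delta)}{n}}.
$$

The proof is in Appendix A. The original statement displays no numerical factor, but it is proved up to a universal constant. Appendix B.1 shows that such a constant is necessary.

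### 4.2 Comparison with the existing proof

The original argument is organized around the population loss

$$
\mathcal M(f)=\|f-\mathcal Tf\|_\mu^2-\inf_{g\in\mathcal F}\|g-\mathcal Tf\|_\mu^2 .
$$

It has four steps.

1. It bounds the squared Bellman error by $\mathcal M(f)/(1-\beta)$.
2. It deduces a $\beta$-dependent relation between the variance and the mean of one empirical process.
3. It splits the class at a critical value of $\mathcal M$ and proves a multiplicative deviation bound above that value.
4. It controls $\widehat{\mathcal M}(f^\star)$ through a second process, with its own variance lemma and failure event.

Our proof replaces these steps with one inequality, (5) below, and two substitutions into it. There is no variance–mean relation, critical radius or case distinction. The simplification comes from bounding the standard deviation of a cost difference by a sum of two distances. The mean is the difference of the squares of the same two distances, so the squares can be completed. Both proofs use Bernstein's inequality and end with the simulation lemma.

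Inequality (2) also gives more than Theorem 1. Write $\rho=\|\hat f-\mathcal T\hat f\|_\mu$. The following all hold on the event of Proposition 1.

- **The classical bound.** We have $\rho\le\mathcal I_{\mathcal F}+3\varepsilon$, even if $\beta=1$.
- **The fully local bound.** Let $\mathcal I(\rho)$ be the supremum of the left side of (1) over functions with Bellman error at most $\rho$. Then $\rho\le\mathcal I(\rho)+3\varepsilon$. Zanette (2023) introduced $\mathcal I$ and anticipated bounds of this type, but did not derive one.
- **The rate of the minimax program.** Factoring the difference of squares gives $\mathcal M(\hat f)\le3\varepsilon\cdot2\rho\le18\varepsilon^2/(1-\beta)$. The central estimate of the original proof is thus a corollary.

### 4.3 Further comparison with existing literature

Applying Bernstein's inequality to differences of squared costs is standard in regression. Chen & Jiang (2019) used it for the minimax estimator. Comparing $\hat f$ with $f^\star$ and testing against the projected backup also come from that line of work, including Zanette (2023). Jiang & Xie (2025) survey the Bellman complete case.

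Bounds with leading constant one are also known. The closest in form to (2) are those of Duan et al. (2021), which involve a worst-case completeness error. Our observation is that keeping this error pointwise yields Theorem 1 at once. We know of no earlier proof of that theorem other than the original.

**Additional literature.** Other work avoids completeness by changing the estimator, for example through tournaments (Xie & Jiang, 2021; van der Laan et al., 2026) or reweighting (van der Laan & Kallus, 2026). Those guarantees rest on different conditions.

## 5 Conclusion

The factor $1/(1-\beta)$ comes from solving $\rho\le\beta\rho+3\varepsilon$, just as $1/(1-\gamma)$ comes from solving a contraction inequality. The statistical part of the argument is a least squares estimate that does not involve completeness. It uses only bounded sampled backups and a fixed point in $\mathcal F$, so Proposition 1 holds for the Bellman optimality operator as well.

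# Appendix

- Appendix A proves Theorem 1 and uses nothing from the later appendices.
- Appendix B discusses the numerical constant and treats infinite classes.
- Appendix C proves the concentration lemma used for infinite classes.

## A Main Analysis

The only external result needed is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). For a fixed function $h$ with $|h|\le B$ and any $t>0$, with probability at least $1-e^{-t}$,

$$
P_nh\ge Ph-\sqrt{2t\,Ph^2/n}-Bt/(3n). \tag{3}
$$

### A.1 Proof of Proposition 1

For $f,u,v\in\mathcal F$, put $p=\|u-\mathcal Tf\|_\mu$, $q=\|v-\mathcal Tf\|_\mu$ and

$$
h=\ell(u,f)-\ell(v,f)=(u-v)(u+v-2y_f).
$$

We have $\mathbb E[y_f\mid s,a]=\mathcal Tf$, and both $|u-y_f|$ and $|v-y_f|$ are at most $3$. Therefore

$$
|h|\le9,\qquad Ph=p^2-q^2,\qquad \sqrt{Ph^2}\le6\|u-v\|_\mu\le6(p+q). \tag{4}
$$

Apply (3) with $t=3\ln(|\mathcal F|/\delta)=3n\varepsilon^2/64$ and take a union bound over the $|\mathcal F|^3$ triples. With probability at least $1-\delta$, every triple satisfies

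$$
P_nh\;\ge\;p^2-q^2-2\varepsilon(p+q)-\varepsilon^2\;=\;(p-\varepsilon)^2-(q+\varepsilon)^2-\varepsilon^2. \tag{5}
$$

First take $f=v=f^\star$. Then $q=0$, so $P_nh\ge-2\varepsilon^2$ for every $u$. This says that $\widehat{\mathcal M}(f^\star)\le2\varepsilon^2$.

Next take $f=u=\hat f$ and any $v$. Then $P_nh\le\widehat{\mathcal M}(\hat f)\le\widehat{\mathcal M}(f^\star)\le2\varepsilon^2$, so (5) gives

$$
(p-\varepsilon)^2\le(q+\varepsilon)^2+3\varepsilon^2\le(q+2\varepsilon)^2 .
$$

Hence $p\le q+3\varepsilon$, which is (2). ∎

### A.2 Proof of Theorem 1

Combining (1) and (2) gives $\|\hat f-\mathcal T\hat f\|_\mu\le3\varepsilon/(1-\beta)$.

The rest is the standard simulation lemma. For $f\in\mathcal F$, unroll the identity

$$
(f-f^\star)(s,a)=(f-\mathcal Tf)(s,a)+\gamma\,\mathbb E\big[(f-f^\star)(s^+,\pi)\mid s,a\big]
$$

along $\pi$ from $s_0$. The Cauchy–Schwarz inequality and the definition of $C$ then give

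$$
|\mathcal E(f)|=\frac{|\mathbb E_{d^\pi}(f-\mathcal Tf)|}{1-\gamma}\le\frac{\sqrt C}{1-\gamma}\,\|f-\mathcal Tf\|_\mu. \tag{6}
$$

Take $f=\hat f$. ∎

## B Additional Results

### B.1 A numerical constant is necessary

Take one state, one action, $\gamma=0$, Bernoulli$(1/2)$ rewards and $\mathcal F=\{1/2,1\}$. Then $\beta=0$ and $C=1$. Whenever the average reward exceeds $3/4$, we have $\hat f=1$ and $|\mathcal E(\hat f)|=1/2$. By Stirling's formula, this event has probability $e^{-(\kappa+o(1))n}$, where $\kappa=\frac34\ln3-\ln2<0.14$.

For large $n$, that probability exceeds $\delta=2e^{-n/5}$. At this $\delta$, Theorem 1 with $1$ in place of $24$ would assert $|\mathcal E(\hat f)|\le1/\sqrt5<1/2$.

### B.2 Error bounds with general function approximation

Zanette (2023) also gives a version for infinite classes. Its hypotheses are stated in terms of $\mathcal M$, so here we retain that paper's variance calculation and dyadic peeling. We again use one uniform inequality twice, and we replace Talagrand's concentration inequality by an elementary lemma.

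Let $\mathcal R_n(\mathcal G)=\mathbb E\sup_{h\in\mathcal G}|\frac1n\sum_i\xi_ih(Z_i)|$, where the $\xi_i$ are independent uniform signs. We use two standard facts (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

- *Symmetrization:* $\mathbb E\sup_{h\in\mathcal G}(P-P_n)h\le2\mathcal R_n(\mathcal G)$.
- *Contraction:* replacing each $h(Z_i)$ by $\varphi_i(h(Z_i))$ multiplies $\mathcal R_n$ by at most $2L$. Here $\varphi_i$ is $L$-Lipschitz, vanishes at zero and may depend on $Z_i$.

As in the original statement, each $\mathcal Tf$ is assumed to have a projection $g_f$ onto $\mathcal F$ in $\|\cdot\|_\mu$. We also adopt the usual measurability convention that suprema can be computed over countable subclasses. Put $X_f=\ell(f,f)-\ell(g_f,f)$, so that $PX_f=\mathcal M(f)$. Let $K=1$ if $\mathcal F$ is convex, and $K=1/(1-\beta)$ otherwise.

**Theorem 2 (General classes; Zanette, 2023).** Let Assumption 1 hold and let $c=10^{-6}$. Suppose that $\rho_0>0$ and that every $\rho\ge\rho_0$ satisfies

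$$
\begin{aligned}
\mathcal R_n\{X_f: f\in\mathcal F,\ PX_f\le2\rho^2\}&\le c\rho^2,\\
\mathcal R_n\{g-f^\star: g\in\mathcal F,\ \|g-f^\star\|_\mu\le K\rho\}&\le c\rho^2,\\
(K+1)\ln\big(1/(\delta\rho)\big)/n&\le c\rho^2 .
\end{aligned}
$$

Then, with probability at least $1-\delta$,

$$
\mathcal M(\hat f)\le\rho_0^2\qquad\text{and}\qquad|\mathcal E(\hat f)|\le\frac{\rho_0}{1-\gamma}\sqrt{\frac C{1-\beta}}.
$$

The proof uses the next lemma, which is proved in Appendix C.

**Lemma 1 (Exponential moment of a supremum).** Let $\mathcal G$ be a countable class with $|h|\le9$ and $Ph^2\le\sigma^2$ for all $h\in\mathcal G$. For $0<\lambda\le1/18$,

$$
\ln\mathbb E\exp\Big(n\lambda\sup_{h\in\mathcal G}(P-P_n)h\Big)\le n\lambda\big(12\,\mathcal R_n(\mathcal G)+4\lambda\sigma^2\big).
$$

*Proof of Theorem 2.* Put $Y_g=\ell(g,f^\star)-\ell(f^\star,f^\star)$, so that $PY_g=\|g-f^\star\|_\mu^2$. Let $\mathcal H$ consist of all the $X_f$ and all the $Y_g$.

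**Variance.** Every $h\in\mathcal H$ satisfies $Ph^2\le72K\,Ph$. For $Y_g$ this is immediate from (4). For $X_f$, use (4) with $u=f$ and $v=g_f$. If $\mathcal F$ is convex, the projection inequality gives $\|f-g_f\|_\mu^2\le p^2-q^2$. In general, $q\le\beta p$ gives $(p+q)^2\le2(p^2-q^2)/(1-\beta)$.

**One scale.** For $\rho\ge\rho_0$, define

$$
\mathcal H_\rho=\{h\in\mathcal H:Ph\le\rho^2\},\qquad D_\rho=\sup_{h\in\mathcal H_\rho}(P-P_n)h .
$$

Since $Y_{f^\star}=0$, we have $0\le D_\rho\le18$. At each sample, $Y_g$ is a $6$-Lipschitz function of $g-f^\star$ that vanishes at zero. Contraction and the first two hypotheses therefore give $\mathcal R_n(\mathcal H_\rho)\le13c\rho^2$.

Apply Lemma 1 with $\sigma^2=72K\rho^2$ and $\lambda=1/(4608K)$. Its right side is at most $n\lambda\rho^2/8$, so Markov's inequality gives

$$
\Pr(D_\rho>\rho^2/4)\le\exp\big(-n\rho^2/(36864K)\big). \tag{7}
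$$

**All scales.** Let $\rho_m^2=2^m\rho_0^2$. We claim that, with probability at least $1-\delta$, we have $D_{\rho_m}\le\rho_m^2/4$ for all $m\ge0$. Scales with $\rho_m^2\ge72$ cannot fail, so assume $\rho_0<9$.

If $\rho_0\le1/2$ or $\delta\le1/162$, then $\ln(1/(\delta\rho_0))\ge\frac12\ln(2/\delta)$. By (7) and the third hypothesis, the failure probabilities sum to at most $\sum_{m\ge0}(\delta/2)^{2^m}\le\delta$.

Otherwise at most nine scales can fail. By symmetrization and Markov's inequality, each fails with probability at most $104c$, and $936c<1/162<\delta$. This proves the claim.

**Two substitutions.** Work on this event. For $h\in\mathcal H$, choose the least $m$ with $Ph\le\rho_m^2$. Then $\rho_m^2\le\rho_0^2+2Ph$, and so

$$
P_nh\ge\tfrac12Ph-\tfrac14\rho_0^2 .
$$

Taking $h=Y_g$ for all $g$ gives $\widehat{\mathcal M}(f^\star)\le\rho_0^2/4$. Taking $h=X_{\hat f}$ then gives

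$$
\tfrac12\mathcal M(\hat f)-\tfrac14\rho_0^2\le\widehat{\mathcal M}(\hat f)\le\widehat{\mathcal M}(f^\star)\le\tfrac14\rho_0^2 .
$$

Thus $\mathcal M(\hat f)\le\rho_0^2$. By (1), $(1-\beta)\|\hat f-\mathcal T\hat f\|_\mu^2\le\mathcal M(\hat f)$, and (6) finishes the proof. ∎

## C Technical Results

Lemma 1 is a weak form of the inequality of Talagrand (1996), and its statement is not new. The idea of adding a quadratic penalty one coordinate at a time goes back to the infimum-convolution method (Maurey, 1991; Samson, 2007). Vitale (1996) proved a Gaussian analogue. The resampling step is familiar from Efron–Stein bounds (Boucheron et al., 2013, Chapter 3).

### C.1 Proof of Lemma 1

By monotone convergence we may take $\mathcal G$ finite. For $0\le k\le n$, define

$$
S_k=\max_{h\in\mathcal G}\Big\{n\lambda(P-P_n)h+2\lambda^2\sum_{i>k}\big(h(Z_i)^2+Ph^2\big)\Big\},\qquad W_k=\mathbb E_kS_k,
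$$

where $\mathbb E_k$ conditions on $Z_1,\dots,Z_k$. We show that $e^{W_k}$ is a supermartingale.

Fix $k\ge1$ and let $\hat h$ be the first maximizer in $S_k$. Let $S_k'$ and $W_k'$ be obtained by replacing $Z_k$ with an independent copy $Z'$. Using $\hat h$ as a candidate in $S_k'$ gives

$$
S_k-S_k'\le\lambda\big(\hat h(Z')-\hat h(Z_k)\big)\le1 .
$$

Squaring the positive part, and then using $\hat h$ as a candidate in $S_{k-1}$, gives

$$
\mathbb E_{Z'}(S_k-S_k')_+^2\le2\lambda^2\big(\hat h(Z_k)^2+P\hat h^2\big)\le S_{k-1}-S_k .
$$

Given $Z_1,\dots,Z_{k-1}$, the variables $W_k$ and $W_k'$ are i.i.d. Their difference is the average of $S_k-S_k'$ over $Z_{k+1},\dots,Z_n$. Hence $W_k-\mathbb E_{k-1}W_k\le1$, and Jensen's inequality gives

$$
\operatorname{Var}_{k-1}W_k=\mathbb E_{k-1}(W_k-W_k')_+^2\le\mathbb E_{k-1}(S_k-S_k')_+^2\le W_{k-1}-\mathbb E_{k-1}W_k .
$$

Since $e^x\le1+x+x^2$ for $x\le1$,

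$$
\mathbb E_{k-1}e^{W_k}\le\exp\big(\mathbb E_{k-1}W_k+\operatorname{Var}_{k-1}W_k\big)\le e^{W_{k-1}} .
$$

Iterating gives $\ln\mathbb Ee^{S_n}\le\mathbb ES_0$, and the left side is the quantity to be bounded. For the right side, rearrange to get

$$
S_0/n=\max_{h\in\mathcal G}\big\{(P-P_n)(\lambda h-2\lambda^2h^2)+4\lambda^2Ph^2\big\}.
$$

The map $x\mapsto\lambda x-2\lambda^2x^2$ vanishes at zero and is $3\lambda$-Lipschitz on $[-9,9]$. Symmetrization and contraction therefore give $\mathbb ES_0/n\le12\lambda\,\mathcal R_n(\mathcal G)+4\lambda^2\sigma^2$. ∎
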